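\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_k}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Asymptotic Analysis of Quantized Box-Constrained Precoding over Gaussian Channels with User-Specific Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
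\maketitle

\begin{abstract}
Box-constrained regularized zero-forcing followed by quantization is a simple way to drive low-resolution digital-to-analog converters. For one-bit quantization and a real i.i.d.\ Gaussian channel, Ma, Kammoun, Alouini and Al-Naffouri found the limiting distribution of the received signals. This paper treats independent, centered, real Gaussian channels in which each of the $m$ users has its own $n\times n$ covariance matrix. The ratio $m/n$ is fixed and the regularization parameter is positive. The covariances may be singular and need not commute. We assume that their norms are bounded, that their traces are of order $n$, and that their average is uniformly positive definite. Independent Gaussian estimation errors with bounded covariances are allowed, as is any piecewise Lipschitz quantizer with finitely many jumps, all interior to the box. We prove that the downlink is approximated, in mean square averaged over users, by $m$ independent scalar Gaussian channels whose parameters come from a deterministic convex--concave problem. A Wasserstein deviation of order $\epsilon\in[(\log n/n)^{1/6},1]$ has probability at most $C\exp(-cn\epsilon^6)$, whereas the bound of Ma et al.\ for i.i.d.\ channels has exponent $n\epsilon^{12}$. The proof replaces Gaussian min-max comparison by a relative entropy estimate.
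\end{abstract}

\section{Introduction}
The cost and power consumption of a large antenna array depend heavily on the resolution of its digital-to-analog converters (DACs). With coarse DACs, the best transmit vector solves a discrete problem that is too expensive to handle at symbol rate. A common remedy is to relax the alphabet to a box, solve the resulting convex problem, and quantize the solution. Predicting the performance of this scheme is delicate, because the solution has no closed form and the quantizer is discontinuous. The rigorous predictions reviewed below assume that all channel coefficients are independent and identically distributed. Real users, however, differ in path loss, in angles of departure and in the part of the array that they see. The standard way to model this is to give every user its own covariance matrix.

\noindent{\bf Related works.} The closest work is that of Ma, Kammoun, Alouini and Al-Naffouri \cite{ma}. For a real i.i.d.\ Gaussian channel and one-bit quantization, their Theorem~7 compares the joint empirical distribution of the noise-free received signals and the symbols with an explicit limit. The Wasserstein distance is $O(\epsilon)$ except with probability $C\epsilon^{-6}\exp(-cn\epsilon^{12})$. Their proof extends Gordon's inequality. Wu, Ma, Liu and Clerckx \cite{wu} use approximate message passing to find the limit for more general quantizers and an $\ell_\infty^2$ penalty, again on i.i.d.\ Gaussian channels. Quantized linear precoding on i.i.d.\ channels is analyzed in \cite{wulin}.

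With user-specific covariances, deterministic equivalents are classical for linear precoders without quantization \cite{wagner,hoydis}. They rest on the explicit resolvent form of those precoders. For non-linear convex estimators there are results for one covariance shared by all rows \cite{cmw}, for a fixed number of covariance classes \cite{akh}, and for independent entries with unequal variances \cite{han}. We are not aware of a result for a quantized non-linear precoder with as many different covariances as users. Such a channel has neither rotational invariance nor the product covariance required by the usual Gaussian min-max theorem.

We start from a Kac--Rice formula for the optimality conditions, a device used for identically distributed rows in \cite{maillard,asgari}. The first-moment bounds of Asgari, Montanari and Saeed \cite{asgari} are the nearest in spirit to our entropy estimate.

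\noindent{\bf Contributions.} All results concern real, centered Gaussian channels and a positive regularization parameter, under Assumptions~\ref{as:1}--\ref{as:3}.
\begin{enumerate}
\item A deterministic equivalent: we replace the scalar max-min problem of \cite{ma} by a convex--concave problem with two variables per user. Its saddle point defines a box-constrained quadratic program with Gaussian input. The solution of that program matches the whole precoder vector up to a total mean square error $O(\log n)$ (Theorem~\ref{th:x}).
\item The law of the received signals: we extend \cite[Theorem~7]{ma} to user-specific covariances, imperfect channel knowledge and multi-level quantizers. We also improve its exponent from $n\epsilon^{12}$ to $n\epsilon^6$ (Theorem~\ref{th:main}). Formulas for the signal-to-distortion-plus-noise ratio (SDNR) and the bit error rate (BER) follow, with errors averaged over users.
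\item A relative entropy method: after a negligible perturbation of the problem, an $(m+n)$-dimensional vector that encodes the solution is within relative entropy $O(\log n)$ of a Gaussian vector (Proposition~\ref{pr:ent}).
\end{enumerate}

Section~\ref{s:model} describes the model. Sections~\ref{s:box} and~\ref{s:q} give the results before and after quantization, and Section~\ref{s:ex} works out special cases. The proofs are in the appendices.

\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act entrywise on vectors, $\one$ is the all-ones vector, and $\Pi$ is the projection onto $[-A,A]$. For an index set $I$, $H_I$ consists of the columns of $H$ in $I$, and $T_{II}$ is a principal submatrix. The quadratic Wasserstein distance is $\cW_2$, the relative entropy is $D(\cdot\|\cdot)$, and $Q$ is the standard Gaussian tail function.

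\section{System model and problem formulation}\label{s:model}
A base station with $n\ge2$ antennas serves $m$ single-antenna users. The symbol vector $s$ is uniform on $\{\pm1\}^m$. The channel is $H+E$, where $H=[h_1,\dots,h_m]^T$ is known at the base station and $E=[e_1,\dots,e_m]^T$ is an estimation error. The base station computes
\begin{equation}\label{eq:prec}
\hat x=\arg\min_{\|x\|_\infty\le A}\ \|Hx-s\|^2+\lambda\|x\|^2
\end{equation}
and transmits $q(\hat x)$, where $q:[-A,A]\to\R$ is the quantizer. The users receive
\[
y=d+z,\qquad d=(H+E)q(\hat x),\qquad z\sim\cN(0,\sigma^2I_m).
\]
The variables $H,E,s,z$ are independent. As in \cite{ma}, we call $d$ the distortion vector, and we study the empirical measure $\hat\mu(d,s)=\frac1m\sum_k\delta_{(d_k,s_k)}$.

\noindent{\bf Signal-to-distortion-plus-noise ratio.} User $k$ divides $y_k$ by a deterministic gain $\xi_k$, specified in Section~\ref{s:q}. Its SDNR is then
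\[
{\rm SDNR}_k=\frac{\xi_k^2}{\E(d_k-\xi_ks_k)^2+\sigma^2},
\]
an expression that also makes sense for $\xi_k=0$.

\noindent{\bf Bit error rate.} With the convention $\sign(0)=1$, we set
\[
{\rm BER}=\frac1m\,\#\{k:\ \sign(\xi_k)\sign(y_k)\ne s_k\}.
\]

\section{Performance analysis of the non-quantized precoder}\label{s:box}
\begin{assumption}[Growth regime]\label{as:1}
The ratio $\delta=m/n$ and the parameters $\lambda,A,\sigma$ are fixed in $(0,\infty)$.
\end{assumption}
\begin{assumption}[Channel model]\label{as:2}
The vectors $h_k\sim\cN(0,R_k/n)$ and $e_k\sim\cN(0,\Theta_k/n)$, $1\le k\le m$, are independent. For a fixed $K$ and all $k$,
\[
\|R_k\|\le K,\qquad \|\Theta_k\|\le K,\qquad \tr R_k\ge\frac nK,\qquad \frac1m\sum_{l=1}^mR_l\succeq\frac1KI_n .
\]
\end{assumption}
\begin{assumption}[Quantizer]\label{as:3}
The function $q$ is fixed. There is a finite set $\mathcal T\subset(-A,A)$ such that $q$ is Lipschitz on each connected component of $[-A,A]\setminus\mathcal T$.
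\end{assumption}
The letters $C,c$ denote positive constants that depend only on $\delta,\lambda,A,\sigma,K,q$ and may change from line to line. We put
\[
C_k=R_k/n,\qquad \ip{x}{x'}=x^TC_kx',\qquad \|x\|_k^2=\ip xx,\qquad \cS(a)=\sum_{k=1}^ma_kC_k .
\]

\subsection{The deterministic max-min problem}
For $\tau,\beta\in(0,\infty)^m$, define
\begin{equation}\label{eq:TB}
a_k=\beta_k/\tau_k,\qquad T=\lambda I_n+\cS(a),\qquad B=\cS(\beta^2),\qquad X_T(w)=\arg\min_{\|x\|_\infty\le A}\ \tfrac12x^TTx-w^Tx .
\end{equation}
With $w\sim\cN(0,B)$, let
\[
\rho_k(\tau,\beta)=\E\|X_T(w)\|_k^2,\qquad \chi_k(\tau,\beta)=\E\ip{X_T(w)}{B^{-1}w},
\]
\[
\varphi(\tau,\beta)=\sum_{k=1}^m\Big[\frac{\beta_k}2\Big(\tau_k+\frac1{\tau_k}\Big)-\frac{\beta_k^2}2\Big]+\E\min_{\|x\|_\infty\le A}\Big\{\frac12x^TTx-w^Tx\Big\}.
\]
\begin{proposition}\label{pr:saddle}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\varphi$ is strictly convex in $\tau$, strictly concave in $\beta$, and has a unique saddle point $(\tau^\star,\beta^\star)$. This point lies in $[c,C]^{2m}$ and is the only positive solution of
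\begin{equation}\label{eq:fp}
\tau_k^2=1+\rho_k(\tau,\beta),\qquad \tau_k=\beta_k\big(1+\chi_k(\tau,\beta)\big),\qquad k=1,\dots,m .
\end{equation}
\end{proposition}
\begin{proof} See Appendix~\ref{ap:saddle}.\end{proof}

\subsection{Asymptotic distribution of the precoder vector}
A star marks quantities evaluated at the saddle point. In particular,
\[
w^\star\sim\cN(0,B^\star),\qquad x^\star=X_{T^\star}(w^\star),\qquad p^\star=(B^\star)^{-1}w^\star .
\]
\begin{theorem}[Equivalent for the precoder vector]\label{th:x}
Under Assumptions~\ref{as:1} and~\ref{as:2}, there is a coupling of $\hat x$ and $x^\star$ such that
\[
\E\|\hat x-x^\star\|^2\le C\log n .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{ap:x}.\end{proof}
The norm is not normalized here: $\E\|\hat x\|^2$ is of order $n$.

\section{Performance analysis of the quantized precoder}\label{s:q}
The gain and the distortion variance of user $k$ are
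\begin{equation}\label{eq:xz}
\xi_k=a_k^\star\,\E\ip{q(x^\star)}{p^\star},\qquad
\zeta_k=\E\|q(x^\star)-\xi_kx^\star\|_k^2+\frac1n\E\big[q(x^\star)^T\Theta_kq(x^\star)\big].
\end{equation}
Both are bounded by a constant. Let $\mu_n^\star$ be the average over $k$ of the laws of $(\xi_kS+\sqrt{\zeta_k}\,G,\,S)$, where $S$ is a uniform sign and $G$ is an independent standard Gaussian variable. Set
\[
\varepsilon_n=(\log n/n)^{1/6}\ \text{ if }\mathcal T\neq\emptyset,\qquad \varepsilon_n=(\log n/n)^{1/2}\ \text{ if }\mathcal T=\emptyset .
\]
\begin{theorem}[Joint distribution of the distortion vector and the symbol vector]\label{th:main}
Under Assumptions~\ref{as:1}--\ref{as:3}, the following hold.
\begin{enumerate}
\item[(i)] On an extension of the probability space, there are independent standard Gaussian variables $G_1,\dots,G_m$, independent of $(s,z)$, such that
\[
\frac1m\sum_{k=1}^m\E\big(d_k-\xi_ks_k-\sqrt{\zeta_k}\,G_k\big)^2\le C\varepsilon_n^2 .
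\]
\item[(ii)] For $(\log n/n)^{1/6}\le\epsilon\le1$,
\[
\PP\Big[\cW_2\big(\hat\mu(d,s),\mu_n^\star\big)^2>C\epsilon^2\Big]\le C\exp(-cn\epsilon^6).
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{ap:main}.\end{proof}

\begin{theorem}[SDNR and BER]\label{th:ber}
Under Assumptions~\ref{as:1}--\ref{as:3},
\[
\frac1m\sum_{k=1}^m\Big|{\rm SDNR}_k-\frac{\xi_k^2}{\zeta_k+\sigma^2}\Big|\le C\varepsilon_n,\qquad
\E\Big|{\rm BER}-\frac1m\sum_{k=1}^mQ\Big(\frac{|\xi_k|}{\sqrt{\zeta_k+\sigma^2}}\Big)\Big|\le C\varepsilon_n .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{ap:main}.\end{proof}

\noindent{\bf Comparison with the i.i.d.\ result.} Take $R_k=I_n$, $\Theta_k=0$ and $q=L\sign$. By uniqueness, $\tau_k^\star$ and $\beta_k^\star$ do not depend on $k$. Put $\tau_0=\tau_k^\star/\sqrt\delta$ and $\beta_0=2\sqrt\delta\,\beta_k^\star$. The entries of $x^\star$ are then independent copies of $X=\Pi(G/\alpha_0)$, with $\alpha_0=1/\tau_0+2\lambda/\beta_0$. Equations \eqref{eq:fp} and \eqref{eq:xz} become
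\[
\delta\tau_0^2=1+\E X^2,\quad \beta_0=2\delta\tau_0-2\E[GX],\quad \xi_k=\frac{L\,\E|G|}{\delta\tau_0},\quad \zeta_k=L^2-2L\xi_k\E|X|+\xi_k^2(\delta\tau_0^2-1).
\]
These are the equations and constants of \cite{ma}. Hence, for $\lambda>0$, Theorem~\ref{th:main}(ii) recovers \cite[Theorem~7]{ma} with $\epsilon^6$ in place of $\epsilon^{12}$. The restriction on $\epsilon$ loses nothing, since below $(\log n/n)^{1/6}$ the bound of \cite{ma} exceeds one for large $n$. The case $\lambda=0$, $\delta\ge1$, which is allowed in \cite{ma}, is not covered here.

\section{Special cases}\label{s:ex}
\noindent{\bf Distributed antennas.} Let $R_k=\diag(r_{k1},\dots,r_{kn})$, where $r_{ki}$ is the large-scale gain between antenna $i$ and user $k$. Zero gains are allowed within Assumption~\ref{as:2}. Then $T^\star$ and $B^\star$ are diagonal, $x_i^\star=\Pi(w_i^\star/T_{ii}^\star)$, and every expectation above is a sum of one-dimensional integrals. For $q=L\sign$,
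\[
\xi_k=a_k^\star L\sqrt{\frac2\pi}\ \frac1n\sum_{i=1}^n\frac{r_{ki}}{\sqrt{B_{ii}^\star}},\qquad B_{ii}^\star=\frac1n\sum_{l=1}^m(\beta_l^\star)^2r_{li}.
\]
Thus antenna $i$ contributes to user $k$ in proportion to $r_{ki}$, divided by the square root of the weighted load on that antenna.

\noindent{\bf Linear precoding.} If the box is removed from \eqref{eq:TB}, then $X_T(w)=T^{-1}w$, and \eqref{eq:fp} gives
\[
\chi_k=\tr\Big[C_k\Big(\lambda I_n+\sum_l\frac{C_l}{1+\chi_l}\Big)^{-1}\Big].
\]
This is the system of \cite{wagner} for regularized zero-forcing. So \eqref{eq:fp} is a common extension of that system and of the scalar equations of \cite{ma}.

\section{Conclusion}
Under Assumptions~\ref{as:1}--\ref{as:3}, quantized box-constrained precoding turns a Gaussian downlink with user-specific correlation into approximately independent scalar Gaussian channels. Their gains and variances depend on the channel only through its covariances. The error bounds are averages over users, and we do not claim that the exponent $1/6$ is optimal. Bounds for each individual user, complex channels, line-of-sight components and the case $\lambda=0$ are not addressed.

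\appendices
\section{Standard Gaussian tools}
Let $g$ be a standard Gaussian vector.
\begin{enumerate}
\item[(G1)] If $f$ is $\ell$-Lipschitz, then $\log\E e^{t(f(g)-\E f(g))}\le t^2\ell^2/2$, and so $\PP[f(g)>\E f(g)+t]\le e^{-t^2/(2\ell^2)}$ for $t\ge0$. If moreover $\PP[f(g)\le0]\ge\frac12$, then $\PP[f(g)>t]\le Q(t/\ell)$. See \cite{blm}.
\item[(G2)] If $f$ is locally Lipschitz and $j\in\{2,4\}$, then $\E|f(g)-\E f(g)|^j\le C\,\E\|\nabla f(g)\|^j$. See \cite{pisier}.
\item[(G3)] If $\gamma$ is a Gaussian law with covariance $V$, then $\cW_2(\mu,\gamma)^2\le2\|V\|D(\mu\|\gamma)$ for every law $\mu$ \cite{tal}. We also apply this to conditional laws, for which optimal couplings can be chosen measurably \cite[Chapter~5]{vil}.
\end{enumerate}
For unit vectors $u,x$, the variables $u^THx$ and $u^TEx$ are centered Gaussian with variance at most $K/n$. A net argument therefore gives a constant $C_0$ with
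\begin{equation}\label{eq:op}
\PP[\|H\|+\|E\|>C_0+t]\le Ce^{-cn(1+t^2)},\qquad t\ge0 .
\end{equation}
We call an event negligible if its probability is at most $Ce^{-cn}$. The norms of all random vectors below have fourth moments at most polynomial in $n$. By the Cauchy--Schwarz inequality, negligible events then contribute at most $Ce^{-cn}$ to their second moments.

\section{Proof of Proposition~\ref{pr:saddle}}\label{ap:saddle}
Represent $w$ as $\sum_k\beta_k\tilde h_k$, with independent $\tilde h_k\sim\cN(0,C_k)$. The expression minimized in the definition of $\varphi$ becomes
\[
\frac\lambda2\|x\|^2+\sum_k\beta_k\Big(\frac{\|x\|_k^2}{2\tau_k}-\tilde h_k^Tx\Big).
\]
It is affine in $\beta$ and jointly convex in $(x,\tau)$. Its minimum over $x$ is thus concave in $\beta$ and convex in $\tau$. The explicit terms of $\varphi$ have second derivatives $-1$ in $\beta_k$ and $\beta_k/\tau_k^3$ in $\tau_k$. So, for any compact interval $\mathcal I\subset(0,\infty)$, $\varphi$ is strongly convex--concave on $\mathcal I^{2m}$, with a modulus depending only on $\mathcal I$.

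Since $\E[\tilde h_k|w]=\beta_kC_kB^{-1}w$, the envelope theorem gives
\[
\partial_{\tau_k}\varphi=\frac{\beta_k}{2\tau_k^2}(\tau_k^2-1-\rho_k),\qquad
\partial_{\beta_k}\varphi=\tau_k\big(1-a_k(1+\chi_k)\big)-\frac{\tau_k^2-1-\rho_k}{2\tau_k}.
\]
Hence the solutions of \eqref{eq:fp} are the saddle points, and there is at most one.

Clearly $0\le\rho_k\le KA^2$. The map $X_T$ is a $1/\lambda$-Lipschitz gradient of a convex function. Gaussian integration by parts thus gives $\chi_k=\E\tr(C_k\nabla X_T(w))\in[0,K/\lambda]$. Consequently the continuous map
\[
(\tau,\beta)\mapsto\Big(\sqrt{1+\rho_k},\ \frac{\sqrt{1+\rho_k}}{1+\chi_k}\Big)_{k\le m}
\]
takes its values in $[(1+K/\lambda)^{-1},\sqrt{1+KA^2}]^{2m}$. Brouwer's theorem gives a fixed point in this cube, which proves the proposition.

We record a consequence. Enlarge $\mathcal I$ so that $\mathcal I^{2m}$ contains the saddle point. The field $(\nabla_\tau\varphi,-\nabla_\beta\varphi)$ is strongly monotone there, so for $(\tau,\beta)\in\mathcal I^{2m}$,
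\begin{equation}\label{eq:stab}
\|\tau-\tau^\star\|^2+\|\beta-\beta^\star\|^2\le C_{\mathcal I}\sum_k\Big[\big(\tau_k^2-1-\rho_k(\tau,\beta)\big)^2+\big(a_k(1+\chi_k(\tau,\beta))-1\big)^2\Big].
\end{equation}

\section{Proof of Theorem~\ref{th:x}}\label{ap:x}
\subsection{Preliminaries and organization of the proof}
\noindent{\bf Goal.} We define a point $(\tau,\beta)$ from moments of the actual solution, and bound the density of that solution. This yields one inequality with two consequences: the solution is close to the Gaussian model at $(\tau,\beta)$, and $(\tau,\beta)$ nearly solves \eqref{eq:fp}. We then apply \eqref{eq:stab}. Throughout, $n$ may be assumed large, since bounded $n$ is covered by increasing $C$.

\noindent{\bf Preliminaries.} Replacing $(h_k,e_k)$ by $(s_kh_k,s_ke_k)$ and $s$ by $\one$ leaves $\hat x$ unchanged and replaces $d_k$ by $s_kd_k$. The new channel has the same law and is independent of $s$. We therefore take $s=\one$.

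Write $h_k=C_k^{1/2}g_k$ with standard Gaussian $g_k$. Let $\eta=1/n$, and let $\nu=(\nu',\nu'')\in\R^m\times\R^n$ be a further independent standard Gaussian vector. Set $\omega=(g_1,\dots,g_m,\nu)$. From now on, $x$ is the minimizer over the box of
\[
\tfrac12\|\one-Hx-\eta\nu'\|^2+\tfrac\lambda2\|x\|^2-\eta\,x^T\nu'' .
\]
The perturbation serves only to give the solution a density. The optimality conditions are
\begin{equation}\label{eq:kkt}
Hx+\eta\nu'=\one-u,\qquad H^Tu+\eta\nu''=v,\qquad x=\Pi(v/\lambda).
\end{equation}
They have exactly one solution $(u,v)$ for each $\omega$. At $\nu=0$ we obtain $\hat x$ and $\hat u=\one-H\hat x$. Comparing with the cost of the zero vector gives $\|\hat u\|\le\sqrt m$.

Consider the solutions for two values of $\omega$, indexed by $1$ and $2$, and let $\Delta$ denote the second minus the first. We have $\lambda\|\Delta x\|^2\le\Delta v^T\Delta x$. Substituting \eqref{eq:kkt},
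\[
\lambda\|\Delta x\|^2+\|\Delta u\|^2\le u_2^T\Delta H\Delta x-\Delta u^T\Delta Hx_2+\eta(\Delta x^T\Delta\nu''-\Delta u^T\Delta\nu').
\]
Thus $\|\Delta x\|+\|\Delta u\|\le C[(\|u_2\|+\|x_2\|)\|\Delta H\|+\eta\|\Delta\nu\|]$, where $\|\Delta H\|_F\le\sqrt{K/n}\,\|\Delta\omega\|$. Put $\Lambda=1+\|H\|+\eta\|\nu\|$. This variable has bounded moments of all orders and is bounded outside a negligible event. We conclude:
\begin{enumerate}
\item[(P1)] $(\hat x,\hat u)$ is a $C$-Lipschitz function of $\omega$, and $\|x-\hat x\|+\|u-\hat u\|\le C\eta\|\nu\|$.
\item[(P2)] The vectors $x,u,v$ have norms at most $C\Lambda^2\sqrt n$. They are locally Lipschitz in $\omega$, with derivatives of operator norm at most $C\Lambda^2$.
\end{enumerate}

\begin{lemma}\label{le:apriori}
For all $k$, we have $\E u_k^4\le C$, and $\E u_k$, $\E\|x\|_k^2$ and $\Var u_k$ are at least $c$.
\end{lemma}
\begin{proof}
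By (P1), it suffices to treat $(\hat x,\hat u)$.

\emph{Moments and mean.} Let $Y_k(b)$ minimize $\frac12\sum_{l\ne k}(1-h_l^Tx)^2+\frac\lambda2\|x\|^2-b^Tx$ over the box. The map $Y_k$ is monotone, $1/\lambda$-Lipschitz and independent of $h_k$. The optimality conditions give $\hat x=Y_k(\hat u_kh_k)$. Hence $\hat u_k$ solves $t+\psi(t)=1$, where $\psi(t)=h_k^TY_k(th_k)$ is nondecreasing and $\|h_k\|^2/\lambda$-Lipschitz. It follows that $|\hat u_k|\le|1-\psi(0)|$. Given the other rows, $\psi(0)$ is centered Gaussian with variance $\|Y_k(0)\|_k^2\le KA^2$. This bounds the fourth moment.

Let $t^-$ solve $t+\psi(t)=-1$. Then $\hat u_k-t^-\ge2/(1+\|h_k\|^2/\lambda)$. The symmetry $h_k\mapsto-h_k$ gives $\E t^-=-\E\hat u_k$. By Jensen's inequality, $\E\hat u_k\ge(1+K/\lambda)^{-1}$.

\emph{The quantity $\E\|\hat x\|_k^2$.} Each $\hat x_i$ is an odd $C$-Lipschitz function of $\omega$. By the last part of (G1), $\PP[|\hat x_i|\le A/2]\ge c$. Let $I=\{i:|\hat x_i|<A\}$, and let $J$ be the inverse of $\lambda I_{|I|}+H_I^TH_I$, padded with zeros to size $n\times n$. By \eqref{eq:op} and the assumption on $\tr R_k$,
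\[
\E\tr(R_kJ)\ge\E\,\frac{\sum_{i\in I}[R_k]_{ii}}{\lambda+\|H\|^2}\ge cn .
\]
At a point of differentiability, the coordinates of $\hat x$ outside $I$ are at an extremum and have derivative zero. Differentiating $\lambda\hat x_I=H_I^T\hat u$ then shows that a variation ${\rm d}h_l$ produces ${\rm d}\hat x=(\hat u_lJ-Jh_l\hat x^T)\,{\rm d}h_l$.

Since $\cS(\E\hat u)\succeq cI_n$, the matrix $U=\cS(\E\hat u)^{-1}R_k$ has bounded norm. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E[\one^THU\hat x]=\E\tr(R_kJ)+\E\tr\big(\cS(\hat u-\E\hat u)UJ\big)-\sum_l\E[\hat x^TC_lUJh_l].
\end{equation}
Applying (G2) to each entry yields $\E\|\cS(\hat u-\E\hat u)\|_F^2\le C\sum_l\|C_l\|_F^2\le C$. So the second term on the right is $O(\sqrt n)$. Each summand of the third term is $O(n^{-1/2})$. The left side of \eqref{eq:ibp} is at most $Cn(\E\|\hat x\|_k^2)^{1/2}$, because $\E\|H^T\one\|^2\le Km$ and $\|R_k\hat x\|^2\le Kn\|\hat x\|_k^2$. Hence $\E\|\hat x\|_k^2\ge c$.

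\emph{Variance.} As $\|\hat x-Y_k(0)\|\le|\hat u_k|\|h_k\|/\lambda$, the bounded variable $\|Y_k(0)\|_k^2$ also has mean at least $c$. Therefore $\PP[\hat u_k\le0]=\PP[\psi(0)\ge1]\ge c$. Together with $\E\hat u_k\ge c$, this bounds the variance from below.
\end{proof}

Define the deterministic numbers
\begin{equation}\label{eq:par}
\bar u_k=\E u_k,\qquad \bar\rho_k=\E\|x\|_k^2,\qquad \beta_k=(\E u_k^2)^{1/2},\qquad a_k=\Big(\frac{\Var u_k}{\bar\rho_k}\Big)^{1/2},\qquad \tau_k=\frac{\beta_k}{a_k}.
\end{equation}
They all lie in $[c,C]$, and $\beta_k^2=\bar u_k^2+a_k^2\bar\rho_k$. Let $T,B$ be given by \eqref{eq:TB}. Their spectra lie in $[c,C]$. Put
\[
w=v+\cS(a)x,\qquad p=B^{-1}w,\qquad \bar\chi_k=\E\ip xp .
\]
The vector $w-Tx=v-\lambda x$ is normal to the box at $x$, so $x=X_T(w)$. In particular, $v\mapsto w$ is a bi-Lipschitz bijection, with inverse $w\mapsto w-\cS(a)X_T(w)$. By (P2) and (G2),
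\begin{equation}\label{eq:conc}
\E|O_k-\E O_k|^4\le C/n^2\qquad\text{for }O_k\in\{\|x\|_k^2,\ \ip xp,\ \|p\|_k^2\}.
\end{equation}

\subsection{The density of the solution}
Freeze $(u,v)$, and hence $x$ and $I=\{i:|v_i|<\lambda A\}$. The first two equations in \eqref{eq:kkt} read $\cL\omega=(\one-u,v)$, for a linear map $\cL$ that depends on $(u,v)$. Let $V$ be the $m\times n$ matrix with rows $u_kx^TC_k$, and define
\[
\Gamma=\cL\cL^T=\begin{pmatrix}\diag(\|x\|_k^2)&V\\V^T&\cS(u^2)\end{pmatrix}+\eta^2I_{m+n},\qquad
\bar\Gamma=\begin{pmatrix}\diag(\bar\rho_k)&0\\0&B\end{pmatrix}.
\]
Set $\omega_0=\cL^T\Gamma^{-1}(\one-u,v)$, and let $P=\cL^T\Gamma^{-1}\cL$, an orthogonal projection of rank $m+n$. Write $P^\perp$ for the complementary projection.

\begin{lemma}\label{le:dens}
The pair $(u,w)$ has a density $\pi$ that satisfies
\begin{equation}\label{eq:dens}
\log\big[(2\uppi)^{(m+n)/2}\pi(u,w)\big]\le-\frac12\log\det\Gamma-\Big(\frac12-\frac Cn\Big)\|\omega_0\|^2+\sum_k(a_k-1-\log a_k)+C,
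\end{equation}
where $(2\uppi)^{-(m+n)/2}$ is the standard Gaussian normalizing constant. Moreover, one can construct a standard Gaussian vector $\tilde\omega$, independent of $(u,v)$, with
\begin{equation}\label{eq:cond}
\E\|\omega-\omega_0-P^\perp\tilde\omega\|^2\le C .
\end{equation}
\end{lemma}
\begin{proof}
For fixed $H$, the map
\[
(u,v)\mapsto\eta\nu=\big(\one-u-H\Pi(v/\lambda),\ v-H^Tu\big)
\]
is a bi-Lipschitz bijection. Almost everywhere, its Jacobian has absolute value $e^{f(\omega)}$, where
\[
f(\omega)=\log\det(I_{|I|}+H_I^TH_I/\lambda).
\]
So the joint density of $(g_1,\dots,g_m,u,v)$ is $e^f$ times the joint density of $(g_1,\dots,g_m,\cL\omega)$, computed with $\cL$ frozen and evaluated at $\cL\omega=(\one-u,v)$. Let $\PP_\circ$ be the standard Gaussian law conditioned on this linear equation, that is, the law of $\omega_0+P^\perp\tilde\omega$. Then $(u,v)$ has density
\begin{equation}\label{eq:kr}
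(2\uppi)^{-(m+n)/2}(\det\Gamma)^{-1/2}\,e^{-\|\omega_0\|^2/2}\ \E_\circ e^f,
\end{equation}
and the conditional law of $\omega$ given $(u,v)$ is $e^f\PP_\circ/\E_\circ e^f$.

Put $J=(\lambda I_{|I|}+H_I^TH_I)^{-1}$. As a function of $H_I$, $f$ has gradient $2H_IJ$, whose Frobenius norm is at most $\sqrt{n/\lambda}$. Its second derivative in a direction $Z$ is
\[
2\tr(JZ^TZ)-\|J^{1/2}(H_I^TZ+Z^TH_I)J^{1/2}\|_F^2,
\]
which is at most $4\|Z\|_F^2/\lambda$ in absolute value. Hence, as a function of $\omega$, $f$ is even and $C$-Lipschitz, and its Hessian has norm at most $C/n$.

By (G1), $\log\E_\circ e^f\le\E_\circ f+C$. Evenness and two Taylor expansions at $P^\perp\tilde\omega$ give
\begin{align*}
\E_\circ f&=\tfrac12\E\big[f(P^\perp\tilde\omega+\omega_0)+f(P^\perp\tilde\omega-\omega_0)\big]\le\E f(P^\perp\tilde\omega)+C\|\omega_0\|^2/n,\\
\E f(P^\perp\tilde\omega)&\le\E f(\tilde\omega)+C(m+n)/n .
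\end{align*}
The second line uses that $P\tilde\omega$ is centered and independent of $P^\perp\tilde\omega$. By Lemma~\ref{le:det} in Appendix~\ref{ap:tech},
\[
\E f(\tilde\omega)\le\log\det\big(I_{|I|}+\cS(a)_{II}/\lambda\big)+\sum_k(a_k-1-\log a_k)+C .
\]
The determinant on the right is exactly the Jacobian of $v\mapsto w$. It cancels when we change variables in \eqref{eq:kr}, which proves \eqref{eq:dens}.

Finally, by Jensen's inequality and (G1),
\[
D\big(e^f\PP_\circ/\E_\circ e^f\,\big\|\,\PP_\circ\big)\le\log\E_\circ e^{2f}-2\log\E_\circ e^f\le C .
\]
Apply (G3) conditionally on $(u,v)$, and complete $P^\perp\tilde\omega$ by a fresh Gaussian vector in the range of $P$. This gives \eqref{eq:cond}.
\end{proof}

\begin{lemma}\label{le:gamma}
We have $\E\|\Gamma-\bar\Gamma\|_F^2\le C$ and $\E\log\det\Gamma\ge\log\det\bar\Gamma-C\log n$.
\end{lemma}
\begin{proof}
The upper diagonal block is controlled by \eqref{eq:conc}. Next, $\|V\|_F^2\le K^2A^2\|u\|^2/n$. For the lower block, (G2) applied to each entry and (P2) give
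\[
\E\|\cS(u^2)-B\|_F^2\le C\sum_k\E[\Lambda^4u_k^2]\,\|C_k\|_F^2\le C .
\]
This proves the first claim. The eigenvalues $t$ of $\bar\Gamma^{-1/2}\Gamma\bar\Gamma^{-1/2}$ are at least $c\eta^2$. In this range,
\[
\log t\ge t-1-C(\log n)(t-1)^2,
\]
as one sees by treating $t\ge\frac12$ and $t<\frac12$ separately. Sum over the eigenvalues and take expectations. Since $\E\tr(\bar\Gamma^{-1}\Gamma)\ge m+n$, the second claim follows from the first.
\end{proof}

\subsection{The relative entropy estimate}
Let $\cD$ be the relative entropy of the law of $(u,w)$ with respect to
\[
\Big(\bigotimes_k\cN(\bar u_k,a_k^2\bar\rho_k)\Big)\otimes\cN(0,B).
\]
It is finite, because the density in \eqref{eq:dens} is bounded and $(u,w)$ has second moments. Apply the chain rule for relative entropy, and then (G3), both to the law of $u$ given $w$ and to the law of $w$. We obtain vectors $u'$ and $w'$ such that
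\begin{equation}\label{eq:coup}
u'\sim\bigotimes_k\cN(\bar u_k,a_k^2\bar\rho_k)\ \text{ is independent of }w,\qquad w'\sim\cN(0,B),\qquad \E\|u-u'\|^2+\E\|w-w'\|^2\le C\cD .
\end{equation}
We compare $\omega_0$ with the explicit vector
\[
\omega_1=\cL^T(\mu,p),\qquad \mu_k=\frac{1-\gamma_ku_k}{\bar\rho_k},\qquad \gamma_k=\frac{\bar u_k+a_k\bar\rho_k}{\beta_k^2}.
\]
Its $g_k$-component is $C_k^{1/2}(\mu_kx+u_kp)$, and its $\nu$-component is $\eta(\mu,p)$. In particular, $\E\|\omega_1\|^2\le Cn$.

\begin{proposition}\label{pr:ent}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for large $n$,
\[
\cD+\E\|\omega_0-\omega_1\|^2+\sum_k(a_k-\bar u_k)^2\le C\log n .
\]
\end{proposition}
\begin{proof}
Take expectations in \eqref{eq:dens}, subtract the expected logarithm of the reference density, and use Lemma~\ref{le:gamma}. The reference covariance has determinant $\det\bar\Gamma\cdot\prod_ka_k^2$, so the terms $\log a_k$ cancel. Also $\E(u_k-\bar u_k)^2=a_k^2\bar\rho_k$. We obtain
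\begin{equation}\label{eq:e1}
\cD\le C\log n+\sum_k\big(a_k-\tfrac12\big)+\tfrac12\E[w^Tp]-\Big(\frac12-\frac Cn\Big)\E\|\omega_0\|^2 .
\end{equation}
Now use the identity
\[
\tfrac12\|\omega_0\|^2=\tfrac12\|\omega_0-\omega_1\|^2+\omega_0^T\omega_1-\tfrac12\|\omega_1\|^2 .
\]
Since $\cL\omega_0=(\one-u,v)$ and $v=w-\cS(a)x$,
\begin{align*}
\omega_0^T\omega_1&=\sum_k\mu_k(1-u_k)+w^Tp-\sum_ka_k\ip xp,\\
\|\omega_1\|^2&=\sum_k\big[\mu_k^2\|x\|_k^2+2\mu_ku_k\ip xp+u_k^2\|p\|_k^2\big]+\eta^2(\|\mu\|^2+\|p\|^2).
\end{align*}
The choice of $\gamma_k$ gives $\E[\mu_ku_k]=-a_k$. Hence the unknown means $\bar\chi_k$ cancel when we take expectations. Moreover, $\sum_k\beta_k^2\|p\|_k^2=w^Tp$. Therefore
\begin{equation}\label{eq:e2}
\E\big[\omega_0^T\omega_1-\tfrac12\|\omega_1\|^2\big]=\sum_k\E\big[\mu_k(1-u_k)-\tfrac12\bar\rho_k\mu_k^2\big]+\tfrac12\E[w^Tp]-\mathcal R+O(1/n),
\end{equation}
where
\[
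\mathcal R=\tfrac12\sum_k\big[\Cov(\mu_k^2,\|x\|_k^2)+2\Cov(\mu_ku_k,\ip xp)+\Cov(u_k^2,\|p\|_k^2)\big].
\]
From $\beta_k^2=\bar u_k^2+a_k^2\bar\rho_k$ we compute
\begin{equation}\label{eq:alg}
\E\mu_k=\frac{a_k(a_k-\bar u_k)}{\beta_k^2},\qquad \gamma_ka_k=1+\frac{\bar u_k(a_k-\bar u_k)}{\beta_k^2},\qquad \bar\rho_k\E\mu_k^2=\E\mu_k+\gamma_ka_k .
\end{equation}
So the $k$th summand in \eqref{eq:e2} equals
\[
a_k+\tfrac12(\E\mu_k-\gamma_ka_k)=a_k-\frac12+\frac{(a_k-\bar u_k)^2}{2\beta_k^2}.
\]
Insert this into \eqref{eq:e1}. All terms of order $n$ cancel. We absorb the remaining term $(C/n)\E\|\omega_0\|^2$ by using $\E\|\omega_0\|^2\le2\E\|\omega_0-\omega_1\|^2+Cn$. For large $n$, the result is
\begin{equation}\label{eq:e3}
\cD+\frac14\E\|\omega_0-\omega_1\|^2+\sum_k\frac{(a_k-\bar u_k)^2}{2\beta_k^2}\le C\log n+\mathcal R .
\end{equation}

It remains to bound $\mathcal R$. Each covariance has the form $\Cov(\phi_k(u_k),O_k)$. Here $\phi_k$ is a quadratic polynomial with bounded coefficients, and $O_k$ is a function of $w$ that satisfies \eqref{eq:conc}. Since $u'$ is independent of $w$,
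\[
\Cov(\phi_k(u_k),O_k)=\E\big[(\phi_k(u_k)-\phi_k(u_k'))(O_k-\E O_k)\big].
\]
By the Cauchy--Schwarz inequality, Lemma~\ref{le:apriori}, \eqref{eq:conc} and \eqref{eq:coup}, the sum over $k$ is in absolute value at most
\[
C\big(\E\|u-u'\|^2\big)^{1/2}\Big(\sum_k\E\big[(1+u_k^2+u_k'^2)(O_k-\E O_k)^2\big]\Big)^{1/2}\le C\sqrt{\cD}.
\]
Thus $|\mathcal R|\le\cD/2+C$, and \eqref{eq:e3} proves the proposition.
\end{proof}

\subsection{Identification of the parameters}
The first $m$ rows of $\cL$ are orthogonal and have bounded norms. The corresponding entries of $\cL(\omega_0-\omega_1)$ are
\[
1-u_k-\mu_k(\|x\|_k^2+\eta^2)-u_k\ip xp .
\]
By Proposition~\ref{pr:ent}, their second moments sum to at most $C\log n$. By \eqref{eq:conc}, replacing $\|x\|_k^2+\eta^2$ by $\bar\rho_k$ and $\ip xp$ by $\bar\chi_k$ causes a total mean square error $O(1)$. The entries then become $u_k(\gamma_k-1-\bar\chi_k)$. Hence $\sum_k(\gamma_k-1-\bar\chi_k)^2\le C\log n$. Using \eqref{eq:alg}, the identity $\tau_k^2=\bar u_k^2/a_k^2+\bar\rho_k$, and Proposition~\ref{pr:ent} again, we get
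\begin{equation}\label{eq:res}
\sum_k\Big[(\tau_k^2-1-\bar\rho_k)^2+\big(a_k(1+\bar\chi_k)-1\big)^2\Big]\le C\log n .
\end{equation}

Recall that $x=X_T(w)$, that $X_T$ is Lipschitz, and that $\E\|w-w'\|^2\le C\log n$. Therefore, for every $k$,
\[
|\bar\rho_k-\rho_k(\tau,\beta)|+|\bar\chi_k-\chi_k(\tau,\beta)|\le C\sqrt{\log n/n}.
\]
Now \eqref{eq:stab} and \eqref{eq:res} give $\|\tau-\tau^\star\|^2+\|\beta-\beta^\star\|^2\le C\log n$. Since $\|\cS(b)\|\le C\|b\|/\sqrt n$ for every $b\in\R^m$,
\[
\|T-T^\star\|+\|B-B^\star\|\le C\sqrt{\log n/n}.
\]
Take $w^\star=(B^\star)^{1/2}B^{-1/2}w'$. The matrix square root is Lipschitz on matrices bounded below by $cI_n$, so $\E\|w-w^\star\|^2\le C\log n$. Strong convexity gives $\lambda\|x-x^\star\|\le\|w-w^\star\|+A\sqrt n\,\|T-T^\star\|$. Together with (P1), this yields
\begin{equation}\label{eq:xs}
\E\|\hat x-x^\star\|^2+\E\|x-x^\star\|^2+\E\|p-p^\star\|^2\le C\log n,
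\end{equation}
which proves Theorem~\ref{th:x}.

We also record the analogous statement for the users. By \eqref{eq:xs}, $|\bar\rho_k-\rho_k^\star|\le C\sqrt{\log n/n}$, so $\rho_k^\star\ge c$. Write $u_k'=\bar u_k-a_k\sqrt{\bar\rho_k}\,N_k$. Then $N$ is a standard Gaussian vector independent of $w$. The vectors $\bar u-a^\star$, $a-a^\star$ and $\gamma-1/a^\star$ have squared norms at most $C\log n$. Consequently,
\begin{equation}\label{eq:us}
\sum_k\E\Big(u_k-a_k^\star\big(1-\sqrt{\rho_k^\star}\,N_k\big)\Big)^2+\sum_k\E\Big(\mu_k-\frac{N_k}{\sqrt{\rho_k^\star}}\Big)^2\le C\log n .
\end{equation}

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:ber}}\label{ap:main}
We keep the setting of Appendix~\ref{ap:x}. The couplings \eqref{eq:cond} and \eqref{eq:coup} are taken conditionally independent given $(u,v)$, and independent of $E$, $z$ and the original symbols. Then $\tilde\omega$ is independent of $(u,v,N,w^\star)$.

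\subsection{Smoothing the quantizer}
For $0<r\le1$, let $\kappa_r(t)=\min\{1,(2-{\rm dist}(t,\mathcal T)/r)_+\}$. Interpolating $q$ linearly near its jumps gives a $C/r$-Lipschitz function $q_r$ with $|q_r|\le C$ and $|q-q_r|\le C\kappa_r$. If $\mathcal T=\emptyset$, we take $q_r=q$ and $\kappa_r=0$. By Lemma~\ref{le:anti} in Appendix~\ref{ap:tech}, $\E\|\kappa_r(x^\star)\|^2\le Cnr$. As $\kappa_r$ is $1/r$-Lipschitz, \eqref{eq:xs} gives, for each $x'\in\{\hat x,x,x^\star\}$,
\begin{equation}\label{eq:sm}
\E\|\kappa_r(x')\|^2+\E\|q(x')-q_r(x^\star)\|^2\le C\Big(nr\,\one_{\{\mathcal T\ne\emptyset\}}+\frac{\log n}{r^2}\Big).
\end{equation}
Choose $r=\varepsilon_n^2$ if $\mathcal T\ne\emptyset$, and $r=1$ otherwise. The right side is then at most $Cn\varepsilon_n^2$.

Let $\Psi:\R^{3n}\to\R$ be $C/\sqrt n$-Lipschitz. By \eqref{eq:xs} and \eqref{eq:sm}, both $\Psi(x,q(x),p)$ and $\Psi^\star=\Psi(x^\star,q(x^\star),p^\star)$ are within $C\varepsilon_n$ of $\Psi(x^\star,q_r(x^\star),p^\star)$ in $L^2$. By (G2), the last variable has variance at most $C/(nr^2)\le C\varepsilon_n^2$. Hence
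\begin{equation}\label{eq:ov}
\E\big(\Psi(x,q(x),p)-\E\Psi^\star\big)^2+\Var\Psi^\star\le C\varepsilon_n^2 .
\end{equation}
If $\Psi\ge0$, the variance bound allows us to replace $\E\Psi^\star$ by $(\E(\Psi^\star)^2)^{1/2}$.

The estimate \eqref{eq:ov} also holds for $\ip xx$, $\ip x{q(x)}$ and $\ip p{q(x)}$. Indeed, these forms become $C/\sqrt n$-Lipschitz once their arguments are projected onto a ball of radius $C\sqrt n$. For large $C$, the projection acts only on a negligible event.

\subsection{Proof of Theorem~\ref{th:main}(i)}
For random vectors in $\R^m$, write $b\approx b'$ if $\E\|b-b'\|^2\le Cn\varepsilon_n^2$. Note that $n\varepsilon_n^2\ge\log n$. With $x$ frozen, let $\cM$ be the linear map $\omega\mapsto Hq(x)$. Its rows are orthogonal and $\|\cM\|\le C$. By \eqref{eq:op}, \eqref{eq:sm}, \eqref{eq:cond} and Proposition~\ref{pr:ent},
\begin{equation}\label{eq:dec}
d\approx Hq(x)+Eq(x)\approx\cM\omega_1+\cM P^\perp\tilde\omega+Eq(x).
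\end{equation}
We treat the three terms in turn. Put $\theta_k=\E\ip{x^\star}{q(x^\star)}/\rho_k^\star$, so that $|\theta_k|\le C$.

\noindent\underline{\it Step 1: the conditional mean.} The $k$th entry of $\cM\omega_1$ is
\[
\mu_k\ip x{q(x)}+u_k\ip p{q(x)}.
\]
Outside one negligible event, the two inner products are bounded uniformly in $k$. We may therefore replace $\mu_k$ and $u_k$ according to \eqref{eq:us}. The new factors depend only on $N$, which is independent of $w$. So \eqref{eq:ov} allows us to replace the inner products by $\theta_k\rho_k^\star$ and $\xi_k/a_k^\star$. This gives
\[
\cM\omega_1\approx\Big(\xi_k+(\theta_k-\xi_k)\sqrt{\rho_k^\star}\,N_k\Big)_{k\le m}.
\]

\noindent\underline{\it Step 2: the conditional fluctuation.} Obtain $\cM'$ from $\cM$ by subtracting from each row $k$ the multiple $\theta_k$ of row $k$ of $\cL$. With $b_k=q(x)-\theta_kx$,
\[
(\cM'\omega)_k=g_k^TC_k^{1/2}b_k-\theta_k\eta\nu_k' .
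\]
Then $\|\cM'\|\le C$, and $\cM P^\perp=\cM'P^\perp$ because $\cL P^\perp=0$.

The matrix $\cM'\cL^T$ has two blocks. The first is diagonal, with entries $\ip{b_k}x-\theta_k\eta^2$. The second has rows $u_kb_k^TC_k$. By \eqref{eq:ov} and the choice of $\theta_k$,
\[
\E\|\cM'\cL^T\|_F^2\le Cn\varepsilon_n^2+C\,\E\|u\|^2/n\le Cn\varepsilon_n^2 .
\]
Let $(t_j,o_j)$ be the eigenvalues and orthonormal eigenvectors of $\Gamma$. The vectors $\cL^To_j/\sqrt{t_j}$ form an orthonormal basis of the range of $P$, so
\[
\|\cM'P\|_F^2=\sum_j\|\cM'\cL^To_j\|^2/t_j .
\]
Choose a constant $c_0>0$ with $\bar\Gamma\succeq2c_0I_{m+n}$. If $t_j<c_0$, then $\|(\Gamma-\bar\Gamma)o_j\|\ge c_0$. Thus there are at most $\|\Gamma-\bar\Gamma\|_F^2/c_0^2$ such indices, and each contributes at most $\|\cM'\|^2$. The other indices contribute at most $\|\cM'\cL^T\|_F^2/c_0$ in total. By Lemma~\ref{le:gamma}, $\cM'P\tilde\omega\approx0$, and hence $\cM P^\perp\tilde\omega\approx\cM'\tilde\omega$.

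The rows of $\cM'$ are orthogonal. So $(\cM'\tilde\omega)_k=(\|b_k\|_k^2+\theta_k^2\eta^2)^{1/2}N_k'$, where $N'$ is standard Gaussian and independent of $(u,v,N)$. If a row vanishes, we use a fresh variable for $N_k'$. Applying \eqref{eq:ov} to $\|b_k\|_k$ gives
\[
\cM P^\perp\tilde\omega\approx\Big(\big(\E\|q(x^\star)-\theta_kx^\star\|_k^2\big)^{1/2}N_k'\Big)_{k\le m}.
\]

\noindent\underline{\it Step 3: the estimation error.} We have $e_k^Tq(x)=n^{-1/2}\|\Theta_k^{1/2}q(x)\|N_k''$, where $N''$ is standard Gaussian and independent of $(u,v,N,N')$. By \eqref{eq:ov}, the coefficient of $N_k''$ may be replaced by $(\E[q(x^\star)^T\Theta_kq(x^\star)]/n)^{1/2}$.

The three steps and \eqref{eq:dec} approximate $d$ by a Gaussian vector with independent entries and means $\xi_k$. The definition of $\theta_k$ gives
\[
(\theta_k-\xi_k)^2\rho_k^\star+\E\|q(x^\star)-\theta_kx^\star\|_k^2=\E\|q(x^\star)-\xi_kx^\star\|_k^2 ,
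\]
so the variances are $\zeta_k$. Thus $d\approx d^\circ$, where $d_k^\circ=\xi_k+\sqrt{\zeta_k}\,G_k$. Multiplying entry $k$ by the original symbol $s_k$, and renaming $s_kG_k$ as $G_k$, proves (i).

\subsection{Proof of Theorem~\ref{th:main}(ii)}
Here $d$ and $d^\circ$ still refer to the reduced model, so they are independent of $s$. For $b\in\R^m$, let $\hat\mu_s(b)$ be the empirical measure of the points $(s_kb_k,s_k)$. We must bound $\cW_2(\hat\mu_s(d),\mu_n^\star)$. Take $r=\epsilon^2$. The right side of \eqref{eq:sm} is then at most $Cn\epsilon^2$.

\noindent\underline{\it Step 1: the Gaussian sample.} Round the first coordinate to the nearest multiple of $\epsilon$. This turns $\hat\mu_s(d^\circ)$ and $\mu_n^\star$ into measures $\hat\mu^\epsilon$ and $\mu^\epsilon$ on the grid $\epsilon\mathbb Z\times\{\pm1\}$. Leaving their common mass in place and moving the rest arbitrarily gives
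\[
\cW_2(\hat\mu_s(d^\circ),\mu_n^\star)\le\epsilon+\sqrt{2\Upsilon},\qquad \Upsilon=\sum_{j}\|j\|^2\,|\hat\mu^\epsilon(j)-\mu^\epsilon(j)|,
\]
where $j$ runs over the grid. The $m$ sample points are independent with average law $\mu_n^\star$, so $\Var\hat\mu^\epsilon(j)\le\mu^\epsilon(j)/m$. Hence
\[
\E\Upsilon\le\frac1{\sqrt m}\Big(\sum_j\|j\|^{-2}\Big)^{1/2}\Big(\sum_j\|j\|^6\mu^\epsilon(j)\Big)^{1/2}\le\frac C{\sqrt{m\epsilon}}\le C\epsilon^2 .
\]
Changing one symbol changes $\E[\Upsilon|s]$ by at most $C/m$. By the bounded differences inequality \cite{blm}, outside a set of symbol vectors of probability at most $e^{-cn\epsilon^4}$,
\begin{equation}\label{eq:goods}
\E\big[\cW_2(\hat\mu_s(d^\circ),\mu_n^\star)\,\big|\,s\big]\le C\epsilon .
\end{equation}

\noindent\underline{\it Step 2: concentration.} Let $\bar H$ be the projection of $H+E$, in Frobenius norm, onto the convex set of matrices with operator norm at most $C_0$. Put $d^r=\bar Hq_r(\hat x)$. By (P1), $d^r$ is a $C/r$-Lipschitz function of the standard Gaussian variables that generate $H$ and $E$. Outside a negligible event,
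\[
\|d-d^r\|\le C\|\kappa_r(\hat x)\|.
\]
The variable $\|\kappa_r(\hat x)\|$ is also $C/r$-Lipschitz, and its mean is at most $C\epsilon\sqrt n$ by \eqref{eq:sm}. Thus $\E\|d-d^r\|\le C\epsilon\sqrt n$, and by (G1),
\[
\PP\big[\|d-d^r\|>C\epsilon\sqrt n\big]\le Ce^{-cn\epsilon^2r^2}=Ce^{-cn\epsilon^6}.
\]
Fix $s$ satisfying \eqref{eq:goods}. The map $b\mapsto\cW_2(\hat\mu_s(b),\mu_n^\star)$ is $m^{-1/2}$-Lipschitz. Hence $\cW_2(\hat\mu_s(d^r),\mu_n^\star)$ has Lipschitz constant $C/(r\sqrt n)$. By the bound on $\E\|d-d^r\|$, part (i) and \eqref{eq:goods}, its mean is at most $C\epsilon$. By (G1), it exceeds its mean by $\epsilon$ with probability at most $e^{-cn\epsilon^6}$. A union bound proves (ii).

\subsection{Proof of Theorem~\ref{th:ber}}
Return to the original model, and let $\Delta_k=d_k-\xi_ks_k-\sqrt{\zeta_k}\,G_k$. The $L^2$ norm of $d_k-\xi_ks_k$ differs from $\sqrt{\zeta_k}$ by at most $(\E\Delta_k^2)^{1/2}$. The function $t\mapsto\xi_k^2/(t^2+\sigma^2)$ is $C$-Lipschitz. Averaging over $k$ and using Theorem~\ref{th:main}(i) gives the first bound.

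The noise $z_k$ has a bounded density and is independent of $(d_k,s_k,G_k)$. So $y_k$ and $y_k-\Delta_k$ have different signs with probability at most $C\,\E|\Delta_k|$. The detection errors made from $y_k-\Delta_k$ are independent over $k$, with probabilities $Q(|\xi_k|/\sqrt{\zeta_k+\sigma^2})$. Their average has standard deviation at most $m^{-1/2}$. This gives the second bound.

\section{Technical lemmas}\label{ap:tech}
The main terms on the right side of the next inequality are familiar from deterministic equivalents of the mutual information; see \cite{hln}. We need a one-sided, non-asymptotic form that holds for every $a$.

\begin{lemma}\label{le:det}
For every fixed $I\subset\{1,\dots,n\}$ and every $a\in(0,\infty)^m$,
\[
\E\log\det\big(I_{|I|}+H_I^TH_I/\lambda\big)\le\log\det\big(I_{|I|}+\cS(a)_{II}/\lambda\big)+\sum_k(a_k-1-\log a_k)+\frac K{n\lambda}\sum_ka_k .
\]
\end{lemma}
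\begin{proof}
Restrict $h_k$ and $C_k$ to the indices in $I$. For $t\in[0,1]$, put $\alpha_k(t)=(1+t(1/a_k-1))^{-1}$. Direct integration gives
\[
\int_0^1\alpha_k(t)^2\,{\rm d}t=a_k,\qquad \int_0^1\frac{(1-\alpha_k(t))^2}t\,{\rm d}t=a_k-1-\log a_k .
\]
Define
\[
M(t)=\lambda I_{|I|}+\sum_k\Big(\int_t^1\alpha_k^2\Big)C_k+t\sum_kh_kh_k^T,\qquad M_k=M-th_kh_k^T,\qquad \ell_k=h_k^TM_k^{-1}h_k .
\]
By the Sherman--Morrison formula, for $t>0$,
\[
h_k^TM^{-1}h_k=\frac{\ell_k}{1+t\ell_k}=\min_{\alpha\in\R}\Big\{\alpha^2\ell_k+\frac{(1-\alpha)^2}t\Big\}\le\alpha_k^2\ell_k+\frac{(1-\alpha_k)^2}t .
\]
The matrix $M_k^{-1}-M^{-1}$ is positive semidefinite, with rank at most one and norm at most $1/\lambda$. Hence $\E\ell_k=\E\tr(C_kM_k^{-1})\le\E\tr(C_kM^{-1})+K/(n\lambda)$. It follows that
\[
\frac{\rm d}{{\rm d}t}\E\log\det M=\sum_k\E\big[h_k^TM^{-1}h_k-\alpha_k^2\tr(C_kM^{-1})\big]\le\sum_k\Big[\frac{(1-\alpha_k)^2}t+\frac{K\alpha_k^2}{n\lambda}\Big].
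\]
Integrating over $[0,1]$ proves the lemma.
\end{proof}

The last lemma is an anti-concentration bound obtained by conditioning on all coordinates but one. A similar argument is used for the Lasso in \cite{cmw}.

\begin{lemma}\label{le:anti}
For every $i$ and every interval $\mathcal J\subset(-A,A)$, we have $\PP[x_i^\star\in\mathcal J]\le C|\mathcal J|$.
\end{lemma}
\begin{proof}
Condition on $(w_j^\star)_{j\ne i}$. Then $w_i^\star$ is Gaussian with variance $1/[(B^\star)^{-1}]_{ii}\ge c$. Let $\psi(t)$ be the minimum of $\frac12x^TT^\star x-\sum_{j\ne i}w_j^\star x_j$ over the points of the box with $x_i=t$. This function is convex, while $\psi(t)-\frac12T_{ii}^\star t^2$ is a minimum of affine functions and so is concave. Hence $\psi$ is differentiable on $(-A,A)$, and $\psi'$ is $T_{ii}^\star$-Lipschitz.

The coordinate $x_i^\star$ minimizes $\psi(t)-w_i^\star t$. So $x_i^\star\in\mathcal J$ implies $w_i^\star\in\psi'(\mathcal J)$, which is an interval of length at most $C|\mathcal J|$. The claim follows from the bound on the conditional variance.
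\end{proof}

\begin{thebibliography}{99}
\bibitem{ma} X.~Ma, A.~Kammoun, M.-S.~Alouini and T.~Y.~Al-Naffouri, ``Asymptotic analysis of one-bit quantized box-constrained precoding in large-scale multi-user systems,'' arXiv:2502.02953, 2025.
\bibitem{wu} Z.~Wu, J.~Ma, Y.-F.~Liu and B.~Clerckx, ``Asymptotic analysis of nonlinear one-bit precoding in massive MIMO systems via approximate message passing,'' arXiv:2509.13955, 2025. See also arXiv:2601.13214, 2026.
\bibitem{wulin} Z.~Wu, J.~Ma, Y.-F.~Liu and A.~L.~Swindlehurst, ``Asymptotic SEP analysis and optimization of linear-quantized precoding in massive MIMO systems,'' \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem{wagner} S.~Wagner, R.~Couillet, M.~Debbah and D.~T.~M.~Slock, ``Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{hoydis} J.~Hoydis, S.~ten Brink and M.~Debbah, ``Massive MIMO in the UL/DL of cellular networks: How many antennas do we need?'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.
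\bibitem{cmw} M.~Celentano, A.~Montanari and Y.~Wei, ``The Lasso with general Gaussian designs with applications to hypothesis testing,'' \emph{Ann. Statist.}, vol.~51, 2023.
\bibitem{akh} D.~Akhtiamov, D.~Bosch, R.~Ghane, K.~N.~Varma and B.~Hassibi, ``A novel Gaussian min-max theorem and its applications,'' arXiv:2402.07356, 2024.
\bibitem{han} Q.~Han, ``Entrywise dynamics and universality of general first order methods,'' arXiv:2406.19061, 2024.
\bibitem{maillard} A.~Maillard, G.~Ben Arous and G.~Biroli, ``Landscape complexity for the empirical risk of generalized linear models,'' in \emph{Proc. Mathematical and Scientific Machine Learning}, 2020.
\bibitem{asgari} K.~Asgari, A.~Montanari and B.~Saeed, ``Local minima of the empirical risk in high dimension: General theorems and convex examples,'' arXiv:2502.01953, 2025.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
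\bibitem{pisier} G.~Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.
\bibitem{tal} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\bibitem{vil} C.~Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{hln} W.~Hachem, P.~Loubaton and J.~Najim, ``Deterministic equivalents for certain functionals of large random matrices,'' \emph{Ann. Appl. Probab.}, vol.~17, 2007.
\end{thebibliography}
\end{document}
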